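# Universality of Maximal Robust Controlled Invariants for Monotone Switched Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which sets occur as maximal robust controlled invariants of a simple class of monotone systems. The systems are switched affine, with finitely many modes, positive diagonal matrices, computable data and one upper bound on each state variable. For every $n\ge2$, we show that a subset of $[0,1]^n$ is the nonnegative part of the maximal invariant of such a system in $\mathbb R^n$ if and only if it is closed and lower closed in the cube and its complement is recursively enumerable. Two disturbance values suffice, and no disturbance is needed for $n\ge4$. The data can be taken rational for $n\ge3$. For $n=2$, the offsets involve two fixed computable constants that do not depend on the set. The characterization fails for $n=1$. Finally, we show that no algorithm approximates the maximal invariant of every rational planar system in the class.

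## 1 INTRODUCTION

The maximal robust controlled invariant of a system collects the states from which a safety constraint can be enforced forever. For monotone systems with lower closed constraints, Saoud and Arcak [1] proved that this set is lower closed and, under regularity assumptions, closed. Its boundary is therefore a Pareto front. They proposed to locate this front by a multidimensional search over feasible points, whose reachable sets eventually fall below their own past. When it stops, their Algorithm 2 is meant to return an invariant within a prescribed distance of the maximal one.

Two questions remain. Does the front have more structure when the dynamics are simple? Can the search, or another procedure with the same guarantee, be made to stop on every system?

In this paper, we answer both questions negatively for switched affine systems whose coordinates interact only through a shared control input and a shared disturbance. From dimension two on, the only further restriction on a bounded nonnegative part of the maximal invariant is that a program can list its complement. The realization is exact and adds no state variables. It uses rational data in dimension at least three, and two fixed computable constants in the plane. Approximation by a general algorithm is already impossible for rational planar systems with two disturbance values.

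**Related work:** The positive results for monotone systems in [2–4] rely on a robustness margin or a finite grid. For pure integer translations, the problem is a multidimensional energy game, whose front is finite and computable [5]. Collins [6] showed that viability kernels of general systems are upper semicomputable, and the necessity part of our characterization is of this kind. We know of no earlier converse for monotone systems. Undecidability is known for piecewise affine maps [7, 8], for vector games whose objectives are not monotone [9, 10], and for properties of self-affine sets [11]. Those results concern decision problems and do not describe the sets that occur. The form of our main theorem is modeled on the description of entropies of multidimensional subshifts in [12].

Three ingredients are borrowed: placing arbitrary dynamics on an unordered set [13], storing stacks in the digits of real numbers [7, 8], and coding counters by prime powers [14] with tests enforced by an opponent [15]. The new difficulty is that every coordinate already holds an arbitrary real number, which must survive the computation and then be compared with its output. Moreover, every mode is available at every state, and only upper bounds can be enforced.

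Section 2 introduces the sets and systems. Section 3 gives the characterization, and Section 4 its algorithmic consequences. Section 5 presents the tools used in dimensions two and three. The proofs are collected in the appendix.

**Notation.** Vectors are ordered componentwise, and $c\ll x$ means $c_i<x_i$ for all $i$. The lower closure of $F$ is $\downarrow F$, and $\mathbf 1=(1,\dots,1)$. Norms and Hausdorff distances refer to the maximum norm.

## 2 Preliminaries

### 2.1 Effective lower sets

A set is *recursively enumerable* (r.e.) if a program lists its elements. A real number is *computable* if a program approximates it to any requested precision.

**Definition 1.** A set $K\subseteq[0,1]^n$ is an *effective lower set* if there is an r.e. set $E\subseteq\mathbb Q^n$ such that
$$K=\{x\in[0,1]^n\mid \text{no } c\in E \text{ satisfies } c\ll x\}.\tag{1}$$

Thus $K$ is closed and lower closed in the cube, and the open orthants forming its complement can be listed.

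We use three classical facts. Counter machines compute all partial computable functions, and their halting from zero counters is undecidable [14]. A program may be given access to its own text, by Kleene's recursion theorem [16]. The first-order theory of the real numbers is decidable, by Tarski's theorem.

### 2.2 Diagonal systems and controlled invariants

**Definition 2.** A *diagonal system* in $\mathbb R^n$ has the form
$$x(k+1)=A_{u(k)}x(k)+b_{u(k)}+d(k),\qquad u(k)\in U,\quad d(k)\in D,$$
with state constraint $X=\downarrow\bar x$, where $\bar x\in\mathbb Q^n$. The sets $U$ and $D\subset\mathbb Q^n$ are finite and nonempty. Each $A_u$ is diagonal with positive rational diagonal entries, and each $b_u$ has computable entries. The system is *rational* if every $b_u$ is rational.

These systems are disturbance-state monotone in the sense of [1].

**Definition 3.** A set $Z\subseteq X$ is a *robust controlled invariant* if every $x\in Z$ admits $u\in U$ with $A_ux+b_u+D\subseteq Z$. The union of all such sets is the *maximal* robust controlled invariant, denoted by $K^*$.

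## 3 Characterization of maximal controlled invariants

We begin with the restrictions that $K^*$ must satisfy.

**Proposition 1.** *For every diagonal system, the following properties hold:*

- *(i) $K^*$ is lower closed, and $K^*\cap[0,1]^n$ is an effective lower set;*
- *(ii) if $n=1$, then $K^*$ is empty or has a computable maximum.*

The main result shows that (i) cannot be strengthened when $n\ge2$.

**Theorem 1.** *There are computable numbers $\gamma_1,\gamma_2$ with the following property. Let $n\ge2$ and $K\subseteq[0,1]^n$. There is a diagonal system in $\mathbb R^n$ with*
$$K^*\cap\mathbb R^n_{\ge0}=K$$
*if and only if $K$ is an effective lower set. In that case, the system can be chosen as follows:*

- *(i) if $n\ge4$, it is rational and $D=\{0\}$;*
- *(ii) if $n=3$, it is rational and $\operatorname{card}(D)=2$;*
- *(iii) if $n=2$, then $\operatorname{card}(D)=2$ and the entries of every $b_u$ lie in $\mathbb Q+\mathbb Q\gamma_1+\mathbb Q\gamma_2$.*

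The number of modes depends on $K$. Intuitively, a safe trajectory is forced to run a program that searches for a point of $E$ below the initial state. This computation uses the part of $K^*$ outside the nonnegative orthant.

**Example 1.** If $g:[0,1]^n\to\mathbb R$ is computable and nondecreasing, then $\{g\le0\}$ is an effective lower set. Indeed, let $E$ consist of the rational points whose coordinatewise projection onto the cube has positive $g$-value. Hence finitely many affine modes can produce exactly a quarter disk, or the region under a decreasing Cantor staircase.

**Example 2.** Let $H\subseteq\{1,2,\dots\}$ be r.e. and undecidable, and put $\omega=1-\sum_{j\in H}4^{-j}$. The rationals above $\omega$ can be listed, but $\omega$ is not computable. The cube $[0,\omega]^n$ is an effective lower set, with $E=\{c\in\mathbb Q^n\mid\max_ic_i>\omega\}$. By Proposition 1(ii), it cannot be realized for $n=1$. The range $n\ge2$ in Theorem 1 is therefore optimal.

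## 4 Limits on the computation of controlled invariants

An *$\varepsilon$-approximation* of $K^*$ is a finite set $F\subset\mathbb Q^n$ such that $\downarrow F$ is within Hausdorff distance $\varepsilon$ of $K^*$. We do not ask that $\downarrow F$ be invariant.

**Corollary 1.** *Let $n\ge2$ and consider the system given by Theorem 1 for $K=[0,\omega]^n$. The following properties hold:*

- *(i) no algorithm computes an $\varepsilon$-approximation of $K^*$ from each rational $\varepsilon>0$;*
- *(ii) if $n\ge3$, there is $\omega'\in(0,\omega)$ such that no robust controlled invariant of the form $\downarrow F$, with $F\subset\mathbb R^n$ finite, contains $\omega'\mathbf 1$.*

When $D$ is finite, every invariant generated by finitely many feasible points [1, Proposition 7] has the form in (ii). All these invariants therefore miss a fixed open part of $K^*$, whatever the horizon. For $n\ge4$, this happens without disturbances.

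In the plane, the constants $\gamma_i$ are not needed to exclude a general algorithm.

**Theorem 2.** *From a counter machine one can compute a rational diagonal system in $\mathbb R^2$, with $\operatorname{card}(D)=2$, such that:*

- *(i) if the machine never halts from zero counters, then $[0,1]^2\subseteq K^*$;*
- *(ii) if it halts, then $K^*\cap\mathbb R^2_{\ge0}=\emptyset$.*

*Consequently, no algorithm returns a $1/3$-approximation of $K^*$ for every such system.*

**Remark 1.** These results exclude any always-terminating procedure with the guarantee of [1, Algorithm 2]. The constructions depend on exact coefficients and use expanding modes. They do not affect guarantees that assume a robustness margin or concern a fixed finite abstraction.

## 5 Game-based construction of controlled invariants

### 5.1 Affine games

**Definition 4.** An *affine game* has a vector $y\in\mathbb R^n$ and finitely many locations, one of them initial. Each location has a finite nonempty set of actions, and each action has two outcomes, possibly equal. An outcome consists of a next location and an update $y\mapsto\Lambda y+b$, where $\Lambda$ is positive, diagonal and rational, and $b$ is computable. In each round, the controller picks an action and the adversary picks its outcome.

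Given an integer $C\ge1$, an initial vector is *won* if the controller can keep $y\le C\mathbf 1$ forever. It is *lost* if the adversary can keep $y\ge-C\mathbf 1$ forever while making $\max_iy_i$ unbounded.

The next lemma removes the locations without adding a state variable.

**Lemma 1.** *For $n\ge2$, from an affine game and $C$ one can compute a diagonal system in $\mathbb R^n$, with $\operatorname{card}(D)=2$, such that $K^*$ contains every won point of $[0,1]^n$ and no lost point of $[0,1]^n$. The entries of its offsets are rational affine functions of those of the game.*

We describe games as programs. To *accept* is to enter a location that leaves $y$ unchanged forever. The instruction *require $y_i\le\beta$* lets the adversary either continue, or subtract $\beta$ from $y_i$ and enter a location that doubles $y_i$ forever. This option is harmless when the requirement holds. When it is violated, the option makes $y_i$ positive and unbounded and leaves the other coordinates fixed.

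### 5.2 Counters stored above the initial state

We call $(y_1,y_2)$ the *pair*. For an initial vector $x\in[0,1]^n$, set
$$w_1=\frac{3+x_1}4\in\left[\tfrac34,1\right],\qquad w_2=\frac{5-x_2}4\in\left[1,\tfrac54\right].$$
For positive integers $N$ and $L$, define
$$P(N,L)=\frac1N\left(1+2^{-L}w_1,\;-1-2^{-L}w_2\right).$$

All our games have the same *opening*. The pair is replaced by $(w_1,-w_2)$. The adversary halves it a number $L\ge1$ of times of its choice, and then $(1,-1)$ is added. The result is $P(1,L)$. If the adversary never leaves a loop that shrinks the pair, the controller wins.

Given a positive integer $m_0$ and a finite set $S$ of primes, the subroutine $\mathrm{Unwind}(m_0,S)$ is as follows.

1. Multiply the pair by $m_0$.
2. Require $y_1\le2$. The controller either multiplies the pair by a prime in $S$ and repeats this step, or proceeds.
3. Require $y_2\le-1$. Subtract $(1,-1)$ from the pair.
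4. Require $y_1\le1$. The controller either doubles the pair and repeats this step, or proceeds.
5. Require $y_2\le-1$.

Let $m$ be the total multiplier applied in steps 1 and 2.

**Lemma 2.** *Suppose that the subroutine starts at $P(N,L)$. The following properties hold:*

- *(i) if $N$ is $m_0$ times a product of primes in $S$, the controller can finish at $(w_1,-w_2)$ without a violation;*
- *(ii) if $2^L\ge3N^2$, every execution without a violation finishes at $(w_1,-w_2)$ and has $m=N$. Moreover, $0<y_1\le-y_2\le\frac53y_1$ up to the first violation.*

To simulate a deterministic counter machine, assign distinct primes $p_1=3,p_2,\dots,p_r$ to its counters. Counter values $k_1,\dots,k_r$ are represented by $P(N,L)$ with $N=\prod_jp_j^{k_j}$. Incrementing counter $j$ divides the pair by $p_j$, and decrementing a positive counter multiplies it by $p_j$.

At a test of counter $j$, the controller announces "zero" or "positive". The adversary either lets the machine continue accordingly or contests. A contested "zero" runs $\mathrm{Unwind}(1,\{p_l\mid l\ne j\})$. A contested "positive" runs $\mathrm{Unwind}(p_j,\{p_1,\dots,p_r\})$. In both cases the game then accepts.

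**Lemma 3.** *The simulation has the following properties:*

- *(i) for every $L$, a controller who announces truthfully can avoid all violations;*
- *(ii) if the run is finite and $2^L\ge3N^2$ at all its configurations, the adversary can force either a violation or the correct simulation of the whole run.*

### 5.3 Two universal constants

In the plane, no coordinate is free to receive the output of the machine. We use instead two Liouville-type constants, which a short computation can approach with a prescribed, extremely small error.

Fix a computable list $B_1,B_2,\dots$ of the closed rational rectangles in $[\frac12,2]^2$ with nonempty interior, in which each occurs infinitely often.

**Lemma 4.** *There are computable numbers $\gamma_1,\gamma_2$, integers $L_j$ and a counter machine $\Pi$ such that, for every $j\ge1$:*

- *(i) on input $j$, the machine $\Pi$ halts after $t_j$ steps and outputs $B_j$ and two nonnegative integers $\nu_{j,1},\nu_{j,2}$;*
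- *(ii) $L_j\ge j(j+t_j)$;*
- *(iii) there are $\theta_j\in B_j$ and numbers $\mu_{j,i}\in(1,\frac98)$, each equal to $3^{-\nu_{j,i}}$ times a power of two, such that*
$$\gamma_i=\mu_{j,i}\left(1+2^{-L_j}\theta_{j,i}\right),\qquad i=1,2.$$

## 6 Conclusion

We have characterized the subsets of the unit cube that occur as the nonnegative part of the maximal invariant of a diagonal system, in every dimension $n\ge2$. Apart from enumerability of the complement, nothing can be added to the closedness and lower closedness established in [1]. We leave open whether the planar realization can be made rational, and whether the disturbance can be removed in dimensions two and three.

## Appendix A Proofs

**Proof of Proposition 1:**

**Proof of (i):** Set $K_0=X$ and
$$K_{t+1}=\{x\in X\mid\exists u\in U,\ A_ux+b_u+D\subseteq K_t\}.$$
These sets decrease and contain $K^*$. For a point in their intersection, some input works for infinitely many $t$, because $U$ is finite. Hence the intersection is invariant and equals $K^*$.

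Sets of the form $\downarrow a$ are preserved by finite intersections and by preimages under the modes. Thus $K_t=\downarrow F_t$ for a finite list $F_t$ of points computable uniformly in $t$. In particular, $K^*$ is closed and lower closed.

The condition $c\notin K_t$ is a finite positive combination of strict inequalities, so $E=\mathbb Q^n\setminus K^*$ is r.e. Finally, $x\notin K^*$ if and only if $c\ll x$ for some $c\in E$.

**Proof of (ii):** If $K^*$ is nonempty, its maximum is the largest $x\le\bar x$ with $A_ux+b_u+\max D\le x$ for some $u$. It equals $\bar x$, or $(b_u+\max D)/(1-A_u)$ for some $u$ with $A_u>1$. ∎

**Proof of Lemma 1:**

**Construction:** The *nodes* are the locations, together with three nodes $a^0,a^1,a^2$ for each action $a$. Number them $0,\dots,Q$, starting with the initial location.

Let $\lambda\in(0,1]$ be a rational lower bound on the diagonal entries of all updates. Let $C_1\ge3C$ be an integer bounding $\|\Lambda y+b\|$ for all updates and all $\|y\|\le3C$. Put
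$$M=4(Q+1),\qquad\kappa=\frac\lambda{M^2},\qquad\delta=\frac\kappa{4MC_1}.$$
Choose an integer $T$ with $\kappa(T-Q-1)>Q+1$, and set
$$\rho=2(T+Q),\qquad\Gamma=\frac{2\rho}{C\kappa\delta}.$$

Let $e=(1,-1,0,\dots,0)$. Node $j$ has a *left site* $je$, a *right site* $(T+j)e$ and a scale $s_j$. The scale is $\delta$ for a location, and $\kappa\delta$, $M\delta$, $M\kappa\delta$ for $a^0,a^1,a^2$, respectively. Then
$$s_jC_1\le\kappa/4,\qquad\Gamma Cs_j\ge2\rho,\qquad\Gamma\kappa/2\ge\rho>Q+1.\tag{2}$$
If $c$ is a site of node $j$, the state $c+s_jy$ is said to *hold $y$ at $c$*.

Take $D=\{0,Te\}$ and $\bar x=(T+Q+1,1,\dots,1)$. A *transfer* with source a site $c$ of node $j$, target node $l$ and update $\Lambda y+b$ is the mode
$$x\mapsto le+s_l\left(\Lambda(x-c)/s_j+b\right).$$
Its *gains* are the diagonal entries of its matrix. After a transfer, the disturbance selects the left or right site of the target. For each action $a$ at a location $q$, include these five transfers:

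| Source | Target | Update | Gains |
|---|---|---|---|
| left site of $q$ | $a^0$ | identity | $\kappa$ |
| left site of $a^0$ | location of the first outcome | first outcome | $\ge M$ |
| right site of $a^0$ | $a^1$ | identity | $M/\kappa$ |
| left site of $a^1$ | $a^2$ | identity | $\kappa$ |
| left site of $a^2$ | location of the second outcome | second outcome | $\ge M$ |

Every remaining right site $c$, of node $j$ say, is the source of a *check* mode
$$x\mapsto\Gamma(x-c-2Cs_j\mathbf 1).$$
We show that $\delta y\in K^*$ for won $y\in[0,1]^n$ and $\delta y\notin K^*$ for lost $y\in[0,1]^n$. Rescaling the state by $1/\delta$ then proves the lemma.

**Won points:** Let $Z=\downarrow(-\rho\mathbf 1)$. Every site satisfies $-c\le\frac\rho2\mathbf 1$, and $\Gamma\ge4$. Hence every check maps $Z$ below $-2\rho\mathbf 1$. Since $d\le\rho\mathbf 1$, the set $Z$ is invariant.

The controller follows its winning strategy, always using a mode whose source is the current site. Each state reached holds some $y\le C\mathbf 1$, and so lies in $X$. If a check is used, (2) shows that the next state lies in $Z$. Thus the trajectory never leaves $X$.

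**Lost points:** Call a mode *fatal* at $x$ if its image has a coordinate larger than $Q+1$. The disturbance can then force an exit from $X$. Call $x$ *near* a site $c'$ if $\|x-c'\|\le\frac14$. In that case, for every other site $c$, one of the first two coordinates of $x-c$ is at least $\frac34$. Three facts follow.

- (a) Near a site, every check or transfer with gains at least $M$ is fatal if it has another source. A transfer produces a coordinate at least $\frac34M-Q-\frac14>Q+1$. A check produces one at least $\Gamma/2$.
- (b) Near a right site, every transfer with gain $\kappa$ is fatal. Its image has first coordinate at least $\kappa(T-Q-1)$.
- (c) Near a left site, using a transfer with gain $\kappa$ and another source $c$ loses. Indeed, let the adversary choose $d=Te$. The state is then the right site of some $a^0$ or $a^2$, plus the error $\kappa(x-c)$. This error has norm at most $\frac14$ and a coordinate at least $3\kappa/4$. By (a) and (b), only the mode belonging to that site remains. At $a^0$, it produces a coordinate at least $\frac34M-Q$. At $a^2$, it produces one at least $\Gamma\kappa/2$. Both are fatal.

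So, while the state is near a site, the controller must use a mode of that site. The adversary follows its game strategy. It chooses the right site of $a^0$ to obtain a second outcome, and left sites otherwise.

Eventually an update produces $\max_iy_i\ge3C$. Up to and including the first such update we have $\|y\|\le C_1$, so all states are near their sites. At that update, the adversary chooses the right site of the new location. Its check produces a coordinate at least $\Gamma Cs_j\ge2\rho$, and all other modes are fatal by (a) and (b). ∎

**Proof of Lemma 2:**

For (i), take $m=N$ and double $L$ times in step 4. All requirements hold because $w_1\le1\le w_2$.

For (ii), write $\epsilon=2^{-L}$ and $r=m/N$, and consider an execution without a violation. Since $y_1>0$, step 2 cannot repeat forever. On leaving it we have $r<2$, so
$$0<r\epsilon w_i<3\epsilon\le N^{-2}.$$
If $m<N$, then $-y_2<1-N^{-1}+N^{-2}\le1$, which violates step 3. Hence $m\ge N$. After $k$ doublings in step 4,
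$$y_1=2^k(r-1+r\epsilon w_1),\qquad-y_2=2^k(r-1+r\epsilon w_2).$$
Again $y_1>0$, so this step also ends.

Suppose $m>N$. Then $y_1\le1$ gives $2^k(m-N)<N$. Therefore $2^k(m-N)\le N-1$ and $2^k<N$, and
$$-y_2<\frac{N-1}N+\frac N{N^2}=1.$$
This violates step 5.

Thus $m=N$, and the pair is $2^{k-L}(w_1,-w_2)$. Steps 4 and 5 force $k=L$. The last assertion follows from these formulas and $w_1\le w_2\le\frac53w_1$. ∎

**Proof of Lemma 3:**

An announcement is true exactly when the corresponding subroutine allows $m=N$. Hence (i) follows from Lemma 2(i). For (ii), the adversary contests precisely the false announcements, and Lemma 2(ii) yields a violation. ∎

**Proof of Lemma 4:**

Write $B_j=B_{j,1}\times B_{j,2}$ and start with $I_{0,i}=[1,\frac98]$. Since $\log_23$ is irrational, the numbers $2^b3^{-\nu}$ with integers $b,\nu\ge0$ are dense in $\mathbb R_{>0}$.

At stage $j$, search for such a number $\mu_{j,i}$ in the interior of $I_{j-1,i}$, for $i=1,2$. This defines $\nu_{j,i}$. Let $L_j$ be the least integer at least $j(j+t_j)$ such that
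$$I_{j,i}:=\mu_{j,i}\left(1+2^{-L_j}B_{j,i}\right)\subseteq I_{j-1,i},\qquad i=1,2.$$

The output required on input $j$ depends only on $t_1,\dots,t_{j-1}$. By the recursion theorem, there is a machine $\Pi$ that obtains these times by simulating itself on smaller inputs and then computes this output. It halts on every input, by induction.

The intervals $I_{j,i}$ are nested, have computable rational endpoints and have lengths tending to zero. Their common point $\gamma_i$ is computable, and $\gamma_i\in I_{j,i}$ gives (iii). ∎

**Proof of Theorem 1:**

**Necessary condition:** This is Proposition 1(i).

**Sufficient condition:** It suffices to achieve $K^*\cap[0,1]^n=K$ for every effective lower set $K$. Indeed, $K/2$ is also an effective lower set. If $K^*\cap[0,1]^n=K/2$, lower closedness gives $K^*\cap\mathbb R^n_{\ge0}=K/2$, and we rescale the state by two. Fix $E$ as in (1).

**Proof of (i):** We use a nondeterministic machine with two stacks, whose control state is written as a mark on the top letter of one stack. A rule removes the marked letter, pushes a possibly empty word on the other stack, and marks the top letter of either stack.

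Such machines simulate Turing machines, with the stacks holding the two halves of the tape. Marking the same stack moves the head, and marking the letter just pushed reverses its direction. Using end letters, we arrange that the bottom letter of a stack is never marked.

Number the letters $1,\dots,g$ and the control states $1,\dots,h$. Give the letter $\alpha$ marked by $q$ the number $\alpha+qg$. All these numbers lie strictly between $0$ and $G=g(h+1)+1$. Define
$$\phi_\beta(y)=\frac{y+(2\beta,\,2G-2\beta)}{2G+1},$$
which maps $[0,1]^2$ into itself.

For $x\in[0,1]^n$, a first stack $\beta_1\cdots\beta_l$, read from the top, is stored in coordinates $1,2$ as $\phi_{\beta_1}\circ\dots\circ\phi_{\beta_l}(x_1,x_2)$. The second stack is stored in the same way above $(x_3,x_4)$. Any further coordinates hold $x_5,\dots,x_n$.

Pushing applies $\phi_\beta$, removing applies $\phi_\beta^{-1}$, and marking is a translation of norm less than one. Each rule is therefore a rational diagonal mode. Take $X=\downarrow\mathbf 1$ and $D=\{0\}$. We have
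$$\phi_\beta^{-1}(\phi_\alpha(y))=y+2(\alpha-\beta)(1,-1).$$
If $y\ge0$ and $\alpha\ne\beta$, this vector has a coordinate at least $2$, which still exceeds $1$ after marking. Hence every inapplicable rule leaves $X$, while applicable rules do not.

We next add rules that test $x_i\le z_i+2^{-k}$, where $z_i=0.\sigma_1\dots\sigma_k$ in binary. Let $i\in\{1,2\}$, and let $i'$ be the other index. The machine leaves a fixed word on the first stack. On the second it places its remaining data, topped by $2k+2$ instruction letters. The rule for an instruction letter removes it, marks the next letter, and acts on coordinates $1,2$ instead of pushing. The actions are, in order:

1. Undo the fixed word, so that coordinate $i$ becomes $x_i$, and make coordinate $i'$ equal to $(x_{i'}+2G)/(2G+1)$.
2. Apply $y_i\mapsto2y_i-\sigma_l$ for $l=1,\dots,k$.
3. Apply the inverses of these $k+1$ maps in reverse order.

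The state stays in $X$ throughout exactly when $x_i\le z_i+2^{-k}$, and the first stack is restored at the end. Meanwhile, a rule removing $\beta$ from the first stack would make coordinate $i'$ equal to $x_{i'}+2\beta$ or $x_{i'}+2G-2\beta$ before marking. Both are at least $2$. The second stack remains correctly encoded, so the test cannot be interrupted. For $i=3,4$, exchange the stacks. For $i\ge5$, apply step 2 and its inverse directly.

The machine works in rounds $k=1,2,\dots$, each of finite length. In round $k$, it guesses $z\in2^{-k}\{0,\dots,2^k-1\}^n$ and runs the enumeration of $E$ for $k$ steps. If some listed $c$ satisfies $c\ll z$, it halts, and every mode then leaves $X$. Otherwise it tests $x_i\le z_i+2^{-k}$ for all $i$.

If $x\in K$, guesses with $z\le x\le z+2^{-k}\mathbf 1$ pass every round. If $x\notin K$, choose $c\in E$ with $c\ll x$. For large $k$, the point $c$ has been listed and $c\ll x-2^{-k}\mathbf 1$, so no guess passes.

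Thus the encoded initial configuration lies in $K^*$ exactly when $x\in K$. This encoding is a rational affine function of $x$ with positive diagonal matrix. Using it as a change of coordinates proves (i).

In the remaining cases we build a game in which the points of $K$ are won and the other points of the cube are lost, and apply Lemma 1. We take $C=4p$, where $p$ is the largest prime used. In the simulation and its subroutines, $y_1\le2p$ up to the first violation. Lemma 2(ii) then gives $y_2\ge-C$ under the adversary's strategies below.

**Proof of (ii):** Put $\xi=(x+\mathbf 1)/4\in[\frac14,\frac12]^3$. Let $E'$ be the r.e. set of pairs $(k,z)$ such that $z\in2^{-k}\{0,\dots,2^k-1\}^3$ and
$$(c+\mathbf 1)/4\le z-2^{-k}\mathbf 1\quad\text{for some }c\in E.$$
If $x\in K$, every $(k,z)\in E'$ has an index $i$ with $\xi_i\le z_i-2^{-k}$. If $x\notin K$, some $(k,z)\in E'$ has $z\ll\xi$.

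The game performs the opening and sets $y_3=\xi_3$. The adversary increments the first counter to a value $\ell$ of its choice, and the controller picks $i\in\{1,2,3\}$. The simulated machine finds the $\ell$-th listed element $(k,z)$ of $E'$, running forever if there is none. It then prints the $k$ binary digits of $z_i$.

*Case $i=3$.* The digits are printed from the most significant one, and printing $\sigma$ applies $y_3\mapsto2y_3-\sigma$. At the end, $y_3=2^k(\xi_3-z_3)$. Require $y_3\le0$ and accept. If $\xi_3\le z_3$, then $y_3\le1$ throughout and the requirement holds. If $\xi_3>z_3$, then $y_3>0$ throughout and it is violated.

*Case $i\in\{1,2\}$.* The digits are printed from the least significant one, and printing $\sigma$ applies $y_3\mapsto(y_3-\sigma)/2$. Then $|y_3|\le1$ throughout, and finally $y_3=2^{-k}\xi_3-z_i$. Run $\mathrm{Unwind}(1,\{p_1,\dots,p_r\})$, and translate the resulting pair $(w_1,-w_2)$ to $(\xi_1,\xi_2)$. Then repeat the following forever: require $y_i\le1$ and $y_3\le0$, let the controller choose $\sigma\in\{0,1\}$, and apply
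$$y_i\mapsto2y_i-\sigma,\qquad y_3\mapsto2y_3+\sigma.$$

The sum $y_i+y_3$ doubles at each repetition. If $\xi_i\le z_i-2^{-k}$, it is nonpositive. The controller then keeps $y_i\in[0,1]$, and both requirements always hold. If $\xi_i>z_i$, the sum is positive, so a requirement eventually fails. While both hold, we have $y_i>0$ and $y_3>-1$. Both coordinates therefore exceed $-2$ at the first violation.

If $x\in K$, the controller picks a suitable $i$ and wins by Lemmas 2(i) and 3(i). If $x\notin K$, the adversary selects $\ell$ with $z\ll\xi$. It chooses $L$ large enough for all three finite runs, and Lemmas 2(ii) and 3(ii) show that $x$ is lost.

**Proof of (iii):** Define $\chi(\theta)=(4\theta_1-3,\,5-4\theta_2)$, so that $\chi(w_1,w_2)=x$. Call a rectangle $B$ *approved* if some $c\in E$ satisfies $c\le\chi(\theta)$ for all $\theta\in B$. A program can search for such a $c$.

After the opening, the adversary increments the first counter to a value $j\ge1$, and the controller picks $i\in\{1,2\}$. The simulated machine runs $\Pi$ on $j$. Using fresh counters, it searches for an approval of $B_j$, running forever if there is none. It then leaves $\nu_{j,i}$ in the first counter and clears the others.

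Next, the controller doubles the pair as often as it wishes. The condition $y_1\le2$ is required at each step, and $y_2\le-1$ is required at the end. Since $L\ge1$, both numbers $\mu_{j,i}(1+2^{-L}w_l)$, $l=1,2$, lie in $(1,2)$. So the only way to avoid a violation is to stop at
$$\mu_{j,i}\left(1+2^{-L}w_1,\;-1-2^{-L}w_2\right).$$
Up to a violation in this phase, $0<y_1\le4$ and $y_2\ge-\frac{20}3$.

Finally, require $y_1\le\gamma_1$ if $i=1$, or $y_2\le-\gamma_2$ if $i=2$, and accept. By Lemma 4, these requirements read
$$2^{L_j-L}w_1\le\theta_{j,1}\quad(i=1),\qquad 2^{L_j-L}w_2\ge\theta_{j,2}\quad(i=2).\tag{3}$$
When $L=L_j$, condition (3) is $x_i\le\chi_i(\theta_j)$.

Suppose $x\in K$. The controller announces truthfully, which wins if $B_j$ is not approved. Otherwise, recall that $\theta_j\in[\frac12,2]^2$ and $w_1\le1\le w_2$.

- If $L>L_j$, then (3) holds for $i=1$.
- If $L<L_j$, then (3) holds for $i=2$.
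- If $L=L_j$, let $c$ approve $B_j$. Some $i$ satisfies $x_i\le c_i\le\chi_i(\theta_j)$.

Hence $x$ is won.

Suppose $x\notin K$, and take $c\in E$ with $c\ll x$. The point $(w_1,w_2)$ is interior to $[\frac12,2]^2$, so some listed rectangle $B$ satisfies $c\le\chi(\theta)\ll x$ for all $\theta\in B$.

Consider the infinitely many $j$ with $B_j=B$. The approval search is the same for all of them. Thus all counters stay below $j+t_j+O(1)$, and $\log_2(3N^2)=O(j+t_j)$ along both runs, with constants independent of $j$. By Lemma 4(ii), a large such $j$ satisfies $2^{L_j}\ge3N^2$ throughout.

The adversary plays this $j$ and $L=L_j$. By Lemma 3(ii), it obtains either a violation or the correct run. After the correct run, (3) fails for either choice of $i$. Hence $x$ is lost.

The only offsets of this game that need not be rational come from the requirements involving $\gamma_1$ and $\gamma_2$. ∎

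**Proof of Corollary 1:**

The distance from $\mathbf 1$ to $K^*$ is $1-\omega$, because points outside the nonnegative orthant are at distance more than one. An algorithm as in (i) would therefore compute $\omega$.

For (ii), let $J$ be the set of rationals $t\ge0$ such that $t\mathbf 1$ belongs to an invariant $\downarrow F$ with $F$ finite. For fixed $t$ and $\operatorname{card}(F)$, the existence of $F$ is a first-order statement over the reals with rational coefficients. Hence $J$ is r.e., and all its elements are at most $\omega$.

If they came arbitrarily close to $\omega$, this number could be approximated from both sides and would be computable. So some rational $\omega'\in(0,\omega)$ lies outside $J$. ∎

**Proof of Theorem 2:**

Consider the planar game that performs the opening, simulates the machine from zero counters and, if it halts, requires $y_1\le0$ and accepts. Take $C=4p$ as above.

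If the machine never halts, every $x\in[0,1]^2$ is won by Lemma 3(i). If it halts, the adversary chooses $L$ as in Lemma 3(ii). The final requirement fails because $y_1>0$, so every $x\in[0,1]^2$ is lost. Lemma 1 and lower closedness give (i) and (ii).

The distance from $\mathbf 1$ to $K^*$ is zero in the first case and at least one in the second. A $1/3$-approximation would distinguish them and decide halting. ∎

## References

[1] A. Saoud, M. Arcak. Characterization, verification and computation of robust controlled invariants for monotone dynamical systems. *Math. Control Signals Systems* 36 (2024), 71–100. Numbering follows arXiv:2306.13822.

[2] S. Sadraddini, C. Belta. Safety control of monotone systems with bounded uncertainties. arXiv:1603.07419, 2016.

[3] E. Ivanova, A. Saoud, A. Girard. Lazy controller synthesis for monotone transition systems and directed safety specifications. *Automatica* 135 (2022), 109993.

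[4] Y. Sonmez, M. Khaled, M. Zamani, M. Arcak. Real-time synthesis of robust controlled invariant sets for monotone systems. arXiv:2609.14115, 2026.

[5] T. Brázdil, P. Jančar, A. Kučera. Reachability games on extended vector addition systems with states. *ICALP*, 2010.

[6] P. Collins. Optimal semicomputable approximations to reachable and invariant sets. *Theory Comput. Syst.* 41 (2007), 33–48.

[7] C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64 (1990).

[8] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132 (1994).

[9] S. Le Roux, A. Pauly, J.-F. Raskin. Minkowski games. arXiv:1609.07048, 2016.

[10] R. Niskanen, I. Potapov, J. Reichert. Undecidability of two-dimensional robot games. arXiv:1604.08779, 2016.

[11] T. Jolivet, J. Kari. Undecidable properties of self-affine sets and multi-tape automata. arXiv:1401.0705, 2014.

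[12] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171 (2010).

[13] S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3 (1976).

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] P. Bouyer, T. Brihaye, N. Markey. Improved undecidability results on weighted timed automata. *Inform. Process. Lett.* 98 (2006).

[16] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
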